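\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Theoretical Guarantees for\\ Elastic-Net Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elastic-net algorithm of \citet{ZHT} is a standard way to compute sparse principal components. \citet{ZYX} gave a nearly minimax bound on its subspace estimation error, and on that of its soft-thresholding limit, in the spiked covariance model. Their argument rules out false positives at every iteration, which takes a leave-one-out analysis and perturbation theory for polar factors. We give a short proof of their main theorem that never examines which variables an update selects. It combines the optimality condition of the elastic net, a uniform Gaussian bound, and the inequality $\log\det H\le\tr(H-I)$, and it covers both algorithms at once. The proof needs fewer assumptions, requires no data splitting, and shows that the error falls geometrically to its final level.
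\end{abstract}

\noindent\textbf{Keywords:} Elastic net, principal angles, soft thresholding, sparse PCA, spiked model.

\section{Introduction}

Principal component analysis (PCA) can be inconsistent when the number of variables $p$ is comparable to the sample size $n$ \citep{JL}. Sparsity of the leading eigenvectors restores consistency, and the usual setting for a precise comparison of sparse methods is the spiked covariance model. Here the rows of $X\in\R^{n\times p}$, $p\ge2$, are independent with distribution
\begin{equation}\label{eq:model}
N_p\big(0,\ I+V\,\mathrm{diag}(\beta_1^2,\dots,\beta_r^2)V^T\big),\qquad \beta_1\ge\dots\ge\beta_r>0.
\end{equation}
The matrix $V\in\R^{p\times r}$ has orthonormal columns, and its rows vanish outside a set $\calS$ of size $s\ge r$. An estimate $B\in\R^{p\times r}$ is judged by the loss $\|\Pi_B-\Pi_V\|_F$, where $\Pi_B$ is the orthogonal projector onto the column space of $B$.

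The earlier work relevant to us concerns either particular algorithms or lower bounds.

\emph{Sparse PCA algorithms.} We sort these by the way they produce sparsity.

\textbf{Lasso-based methods}: \citet{ZHT} introduced the SPCA algorithm, which minimizes
\begin{equation}\label{eq:obj}
\|X-XBA^T\|_F^2+\lambda_0\|B\|_F^2+\lambda_1\|B\|_1\quad\text{subject to } A^TA=I
\end{equation}
alternately in $A,B\in\R^{p\times r}$. The closest work to ours is \citet{ZYX}. Their main result, Theorem~3, bounds the loss at the limit of this algorithm and of its $\lambda_0\to\infty$ version, which they call ITPS. We know of no other proof of that theorem.

\textbf{Subset selection and convex relaxation}: Diagonal thresholding \citep{JL} and the Fantope relaxation \citep{VCLR} need no starting point. \citet{ZYX} use them to initialize SPCA and ITPS.

\textbf{Iterative thresholding}: \citet{Ma} analyzed thresholded orthogonal iteration by comparing it with an oracle sequence for finitely many steps. \citet{YZ} and \citet{WLL} truncate each iterate to a prescribed support size, so that deviation bounds for sparse vectors apply directly. SPCA and ITPS put no such cap on the support. \citet{Solari} proved convergence of the iterates for related schemes that alternate thresholding and polar steps.

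\emph{Fundamental limits.} For spikes of a common order $\beta$, the minimax loss is essentially $\beta^{-2}\sqrt{(\beta^2+1)s(r+\log(ep/s))/n}$ \citep{CMW,VL}. With suitable tuning, the bound of \citet{ZYX} is within a logarithmic factor of this rate.

\emph{Motivation and contributions.} The proof in \citet{ZYX} is long because it follows the support of the iterates. The theorem itself says nothing about supports, and we show that they can be left out of the proof.

First, we prove the theorem directly. Pairing the optimality condition of the elastic net with the error of the new iterate bounds the $\ell_2$ and $\ell_1$ norms of that error together. The $\ell_1$ part absorbs every noise term. A three-line determinant inequality then turns this bound into a contraction.

Second, the same argument gives more. The starting point may depend on the data and may lie at a constant distance from $V$. The conditions on $\lambda_0$ and $\lambda_1$ are weaker, and every iterate is controlled.

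Several ingredients are borrowed. Absorbing noise into the penalty is the standard Lasso argument \citep{BRT}, and \citet{ANW} used deviation bounds with an $\ell_1$ remainder to prove contraction up to statistical precision. We pass from sparse vectors to all vectors in the manner of \citet{LW}, using the block decomposition of \citet{CRT}. The product of squared cosines of principal angles was used as a measure of progress by \citet{DOR} and \citet{ZB}. What we add is the observation that its logarithm fits the Lasso inequality, even when the spikes are weak or of very different sizes.

Section~\ref{sec:alg} puts the two algorithms in a common form and states a convergence guarantee. Section~\ref{sec:stat} states and discusses the error bound. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{SPCA Algorithms and Convergence Guarantees}\label{sec:alg}

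\subsection{The original algorithm}

Let $G=X^TX$. From a starting matrix $B^{(0)}$ of rank $r$, alternating minimization of \eqref{eq:obj} computes, for $k\ge1$,
\begin{align}
A^{(k)}&=GB^{(k-1)}\big(B^{(k-1)T}G^2B^{(k-1)}\big)^{-1/2},\label{eq:A}\\
B^{(k)}&=\argmin_B\ \|X(B-A^{(k)})\|_F^2+\lambda_0\|B\|_F^2+\lambda_1\|B\|_1.\label{eq:B}
\end{align}
Thus $A^{(k)}$ is the polar factor of $GB^{(k-1)}$, and it is defined when that matrix has rank $r$.

\subsection{The limiting case}

ITPS keeps \eqref{eq:A} and obtains $B^{(k)}$ by soft-thresholding the entries of $GA^{(k)}$ at level $\tau=\lambda_1/2$. Set $\eta=1/\lambda_0$ for SPCA and $\eta=0$ for ITPS. From now on we multiply the SPCA iterates $B^{(k)}$ by $\lambda_0$, which changes neither $A^{(k+1)}$ nor $\Pi_{B^{(k)}}$. Both algorithms then take
\[
B^{(k)}=\argmin_B\ \Phi(B)-\langle GA^{(k)},B\rangle,\qquad
\Phi(B)=\tfrac12\|B\|_F^2+\tfrac\eta2\|XB\|_F^2+\tau\|B\|_1 .
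\]
Equivalently, $(A,B)=(A^{(k)},B^{(k)})$ satisfies
\begin{equation}\label{eq:kkt}
B+\eta GB+\tau\Xi=GA,\qquad |\Xi_{ij}|\le1,\qquad \Xi_{ij}B_{ij}=|B_{ij}|.
\end{equation}

\subsection{Algorithmic convergence}

\begin{theorem}[Convergence of SPCA and ITPS]\label{thm:conv}
If $\inf_k\sigma_r(GB^{(k)})>0$, where $\sigma_r$ is the $r$-th largest singular value, then $B^{(k)}$ converges to a matrix of rank $r$.
\end{theorem}

This is a routine application of the Kurdyka--\L ojasiewicz method, as for other difference-of-convex algorithms \citep{LHP}. We use it only to know that a limit exists. The error bounds for the iterates do not depend on it.

\section{Statistical Properties}\label{sec:stat}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\succeq$ for the positive semidefinite order. The notation $u\perp V$ means $V^Tu=0$.

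\subsection{Main results}

Define
\[
N=\sqrt{n(\beta_1^2+1)+p},\qquad
\mu=\sqrt{n(\beta_r^2+1)\big(n(\beta_r^2+1)+p\big)},\qquad
\gamma=\min(\beta_r^2,1).
\]
These play the roles of the noise level, the signal level and the relative spectral gap. The analysis is governed by the two ratios
\[
\delta=\frac{N\sqrt{\log p}}{\lambda_1},\qquad \eps=\frac{\lambda_1\sqrt{sr}}{\gamma\mu}.
\]
Fix any $c_0>1$ and $d_0\in(0,\sqrt2)$. We use three conditions.

\medskip\noindent
\textbf{(A0).} [Sample size] $n\ge c_0r$.

\smallskip\noindent
\textbf{(A1).} [Initialization] $B^{(0)}$ has rank $r$, its rows vanish outside $\calS$, and $\|\Pi_{B^{(0)}}-\Pi_V\|_F\le d_0$.

\smallskip\noindent
\textbf{(A2).} [Regularization] (a) $M_1N\sqrt{\log p}\le\lambda_1\le M_2\gamma\mu/\sqrt{sr}$, that is, $\delta\le1/M_1$ and $\eps\le M_2$. (b) For SPCA, $\lambda_0\ge n(\beta_r^2+1)+p$.

\begin{theorem}[Estimation errors of SPCA and ITPS]\label{thm:main}
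There are constants $M_1,M_2,C>0$ and $c\in(0,1)$, depending only on $c_0$ and $d_0$, such that under \eqref{eq:model}, \textbf{(A0)} and \textbf{(A2)} the following holds with probability at least $1-C/p-Ce^{-n/C}$. For every $B^{(0)}$ satisfying \textbf{(A1)}, the iterates of SPCA or ITPS are well defined, $B^{(k)}$ converges to a matrix of rank $r$, and
\begin{equation}\label{eq:main}
\|\Pi_{B^{(k)}}-\Pi_V\|_F\le C(1-c\gamma)^{(k-1)/2}+C\eps\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

To recover Theorem~3 of \citet{ZYX}, let $\kappa=\sqrt{(\beta_1^2+1)s}/(\beta_r^2\sqrt n)$. Their hypotheses are the following.

\medskip\noindent
\textbf{(C0).} $n\ge c_0s$, $p\ge5s$ and $\log p=o(n)$.

\smallskip\noindent
\textbf{(C1).} $\kappa\le\kappa_*$.

\smallskip\noindent
\textbf{(C2).} $B^{(0)}$ is independent of $X$, its rows vanish outside $\calS$, and $\|\Pi_{B^{(0)}}-\Pi_V\|_F\le M_0/\sqrt s$.

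\smallskip\noindent
\textbf{(C3).} For SPCA, $\lambda_0>4(n(\beta_r^2+1)s+p)$. For both algorithms,
\[
M_1\Big(N\sqrt{\log p}+n\log^{3/2}p\,\frac{\sqrt{pr}+r(1+\log r)\sqrt{\beta_1^2+1}}{p}\Big)\le\lambda_1\le M_2\frac{\gamma\mu}{\sqrt{sr}}.
\]

\begin{corollary}[Theorem 3 of \citealp{ZYX}]\label{cor}
Assume \textbf{(C0)--(C3)} with any $c_0>1$, any $\kappa_*$, any $M_0<\sqrt{2s}$, and with $M_1$ large and $M_2$ small enough in terms of $c_0$ and $M_0$. There are $C_0,C_1$, depending only on $c_0$ and $M_0$, such that with probability at least $1-C_0/p-C_0e^{-n/C_0}$,
\[
\lim_{k\to\infty}\|\Pi_{B^{(k)}}-\Pi_V\|_F\le C_1\kappa\sqrt r\,\frac{\lambda_1}{\sqrt{n(\beta_1^2+1)+p}} .
\]
\end{corollary}

\begin{proof}
Take $d_0=M_0/\sqrt{s_0}$, where $s_0$ is the least integer exceeding $M_0^2/2$. Then $s\ge s_0$ and \textbf{(A0)--(A2)} hold. By Theorem~\ref{thm:main}, the limit exists and is at most $C\eps$. Since $1/\gamma\le(\beta_r^2+1)/\beta_r^2$ and $x\mapsto x/(nx+p)$ is increasing,
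\[
\eps\le\frac{\lambda_1\sqrt{sr}}{\beta_r^2\sqrt n}\sqrt{\frac{\beta_r^2+1}{n(\beta_r^2+1)+p}}
\le\frac{\lambda_1\sqrt{sr}}{\beta_r^2\sqrt n}\,\frac{\sqrt{\beta_1^2+1}}{N}=\kappa\sqrt r\,\frac{\lambda_1}{N}.\qedhere
\]
\end{proof}

The original statement adds $C_1\kappa\sqrt{t/s}$ to the error bound, for an arbitrary $t>0$. Its failure probability is $C_0/p+C_0pe^{-n/C_0}$ plus five further positive terms. It therefore follows from Corollary~\ref{cor} for every $t$.

\begin{remark}
\citet{ZYX} leave the constants in \textbf{(C0)--(C3)} unspecified, and Corollary~\ref{cor} restricts them only where their own argument does. That argument takes $M_1$ large and $M_2$ small, uses $\sqrt s\le\sqrt n/2$ in the proof of their Lemma~4, and starts within distance $1/2$ of its target in their Lemma~3. For $r=1$, a value $M_0\ge\sqrt{2s}$ would admit a starting vector orthogonal to $V$.
\end{remark}

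\subsection{Discussion of the main results}

\textbf{Choice of parameters.} The choice $\lambda_1=M_1N\sqrt{\log p}$, when it meets the upper bound in \textbf{(A2)}, gives a limiting error of order $\kappa\sqrt{r\log p}$. Corollary~3 of \citet{ZYX} reaches this rate under the extra condition $p/\log p\ge n\sqrt r+\sqrt n\,r(1+\log r)$, which is not needed here. Because our event serves all starting points at once, an initializer can be run on the same sample.

\textbf{Comparison with the existing proof.} \citet{ZYX} construct an oracle solution at each iteration and verify its dual feasibility by leaving out one variable at a time. This requires a perturbation bound for polar factors. They then compare the iterates with the leading eigenspace of an auxiliary matrix, and relate that eigenspace to $V$ by two Davis--Kahan arguments. None of these steps appears below. Their Lemma~4 also works only within distance $s^{-1/2}$ of $V$, whereas our argument works at a constant distance. We make no claim that the iterates are free of false positives.

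\section{Proofs of Theorems and Lemmas}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:conv}}

We use the following case of Theorem~2.9 of \citet{ABS}. Let $f$ be continuous and semialgebraic, with limiting subdifferential $\partial f$. A bounded sequence $(x_k)$ converges if, for some $a,b>0$ and all $k$,
\[
f(x_k)+a\|x_k-x_{k-1}\|^2\le f(x_{k-1}),\qquad \mathrm{dist}(0,\partial f(x_k))\le b\|x_k-x_{k-1}\|.
\]
Take $f(B)=\Phi(B)-\|GB\|_*$, where $\|M\|_*=\max_{A^TA=I}\langle A,M\rangle$. Pairing \eqref{eq:kkt} with $B$ gives $\|B^{(k)}\|_F\le\sqrt r\|G\|$. Strong convexity of $\Phi$ and the identity $\langle A^{(k)},GB^{(k-1)}\rangle=\|GB^{(k-1)}\|_*$ give
\[
f(B^{(k)})\le\Phi(B^{(k)})-\langle GA^{(k)},B^{(k)}\rangle\le f(B^{(k-1)})-\tfrac12\|B^{(k)}-B^{(k-1)}\|_F^2 .
\]
At a matrix of rank $r$, the norm $\|\cdot\|_*$ is smooth and its gradient is the polar factor. Hence $G(A^{(k)}-A^{(k+1)})\in\partial f(B^{(k)})$. The matrices $GB^{(k)}$ lie in a compact set of rank-$r$ matrices, on which the polar factor is Lipschitz, so the second condition holds too. Thus $B^{(k)}$ converges, and its limit $\bar B$ has $\sigma_r(G\bar B)>0$. \qed

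\subsection{Proof of Theorem~\ref{thm:main}}

We assume \textbf{(A0)} and \textbf{(A2)} throughout. Positive constants $c,C$ may vary between occurrences. They depend only on $c_0$ and $d_0$, and never on $M_1$ or $M_2$. We choose $M_1$ and $M_2$ last, so $\delta$ and $\eps$ may be assumed smaller than any such constant. Put
\[
Q=I-VV^T,\qquad Y=XV,\qquad Z=XQ,\qquad P=\Pi_Y,\qquad D=Y^TY,
\]
\[
\Gamma=I+\eta D,\qquad q=1+\eta n,\qquad \mu_0=\sqrt{n(n+p)} .
\]
Then $X=YV^T+Z$, with $Y$ and $Z$ independent, and $D$ is almost surely invertible. By \textbf{(A2)}(b), each of $\eta n(\beta_r^2+1)$, $\eta p$ and $\eta\mu$ is at most $1$. Write the polar decomposition of $GV=VD+Z^TY$ as
\begin{equation}\label{eq:R}
GV=UR,\qquad U^TU=I,\qquad R=(D^2+Y^TZZ^TY)^{1/2},
\end{equation}
and let $Q_U=I-UU^T$. We will compare $B^{(k)}$ with $V$, and $A^{(k)}$ with $U$.

If $M\in\R^{p\times r}$ and $U^TM$ is invertible, the singular values of $T=Q_UM(U^TM)^{-1}$ are the tangents of the principal angles $\theta_1,\dots,\theta_r$ between the column spaces of $M$ and $U$. Our measure of progress is
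\begin{equation}\label{eq:psi}
\psi(M)=-\sum_{j=1}^r\log\cos^2\theta_j=\log\det(I+TT^T)\le\|T\|_F^2 .
\end{equation}
Finally, let $\Omega(u)=\|u\|_1+\sqrt s\|u\|$ for a vector $u$. For a matrix $W$, let $\Omega(W)$ be the sum of $\Omega$ over its columns.

The first two lemmas contain all the probability in the proof.

\begin{lemma}[Signal]\label{lem:signal}
There is a number $\nu$ with $c\mu^2\le\nu\le\mu^2$ and $\mu_0\le(1-c\gamma)\sqrt{q\nu}$, and an event $E_0$ of probability at least $1-C/p-Ce^{-n/C}$, on which $\|Y\|\le2N$, $\|Z\|\le2\sqrt{n+p}$ and
\[
R^2\succeq\nu\Gamma,\qquad R^2\succeq c\mu^2\Gamma^2\succeq c\mu^2I,\qquad R^2\succeq\tfrac12(n+p)D .
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
There is an event $E\subseteq E_0$ with $\Pr(E_0\setminus E)\le C/p$ on which
\[
\big|\,\|Lu\|-m\|u\|\,\big|\le C\delta\tau\,\Omega(u)\qquad\text{for all }u\perp V
\]
and for each of the pairs $(L,m)=(NX,N\sqrt n)$, $(NPX,0)$, $(G,\mu_0)$, $(U^TG,0)$.
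\end{lemma}

Applied to the columns of a matrix $W$ with $V^TW=0$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:noise}
\|GW\|_F\le\mu_0\|W\|_F+C\delta\tau\,\Omega(W),\qquad \|U^TGW\|_F+N\|PXW\|_F\le C\delta\tau\,\Omega(W).
\end{equation}

\begin{lemma}[One iteration]\label{lem:step}
Fix a constant $K\ge1$, on which $c$ and $C$ may also depend. On $E$, let $A^TA=I$ and $\psi(A)\le K$, and let $B$ satisfy \eqref{eq:kkt}. Then $\sigma_r(GB)\ge c\mu^2$,
\[
\psi(GB)\le(1-c\gamma)\psi(A)+C\gamma\eps^2,\qquad\text{and}\qquad \|\Pi_B-\Pi_V\|_F^2\le C\big(\psi(A)+\eps^2\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $E$. By \textbf{(A1)}, the squared sines of the principal angles between $B^{(0)}$ and $V$ sum to at most $d_0^2/2<1$. So $B^{(0)}$ has the same column space as $V+\Delta$, where $\Delta=QB^{(0)}(V^TB^{(0)})^{-1}$ and $\|\Delta\|_F^2\le d_0^2/(2-d_0^2)$. The rows of $\Delta$ vanish outside $\calS$, so $\tau\Omega(\Delta)\le2\tau\sqrt{sr}\|\Delta\|_F\le C\eps\mu$. By \eqref{eq:noise} and Lemma~\ref{lem:signal},
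\[
\sigma_r\big(U^TG(V+\Delta)\big)\ge\sigma_r(R)-C\delta\eps\mu\ge c\mu,\qquad
\|Q_UG(V+\Delta)\|_F\le\|G\Delta\|_F\le C\mu .
\]
Hence $A^{(1)}$ is defined, and \eqref{eq:psi} gives $\psi(A^{(1)})\le K$ for a constant $K=K(c_0,d_0)\ge1$.

Suppose that $\psi(A^{(k)})\le K$. By Lemma~\ref{lem:step}, $GB^{(k)}$ has rank $r$, so $A^{(k+1)}$ is defined and has the same column space. For small $\eps$, the lemma gives
\[
\psi(A^{(k+1)})\le(1-c\gamma)\psi(A^{(k)})+C\gamma\eps^2\le K .
\]
By induction this holds for all $k$, and so $\psi(A^{(k)})\le(1-c\gamma)^{k-1}K+C\eps^2$. The last inequality of Lemma~\ref{lem:step} now gives \eqref{eq:main}. Since $\sigma_r(GB^{(k)})\ge c\mu^2$ for all $k\ge1$, Theorem~\ref{thm:conv} gives convergence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}

Lemmas~\ref{lem:signal} and~\ref{lem:noise} rest on two textbook facts.

\begin{proposition}\label{prop}
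(a) \citep[Theorem II.13]{DS} Let $H\in\R^{k\times l}$ have independent $N(0,1)$ entries and let $t\ge0$. Each of the bounds $\|H\|\le\sqrt k+\sqrt l+t$ and $\min_{\|x\|=1}\|Hx\|\ge\sqrt k-\sqrt l-t$ fails with probability at most $e^{-t^2/2}$.

(b) \citep[Lemmas 5.2 and 5.4]{Ver} The unit sphere of a $k$-dimensional Euclidean space contains a net $\mathcal N$ of at most $9^k$ points such that $\|H\|\le2\max_{x\in\mathcal N}|x^THx|$ for every symmetric operator $H$ on that space.
\end{proposition}

Let $a_0=(1-c_0^{-1/2})/2$, $t=\min(\sqrt{2\log p},\,a_0\sqrt n)$ and $h=\sqrt r+t$, so that $h\le(1-a_0)\sqrt n$. Apply Proposition~\ref{prop}(a) to $Y$ with standardized columns, to $Z$, and, conditionally on $Y$, to $Z^T$ restricted to the column space of $Y$. With probability at least $1-4e^{-t^2/2}$ we obtain the stated bounds on $\|Y\|$ and $\|Z\|$, together with
\[
D\succeq(\beta_r^2+1)(\sqrt n-h)^2I,\qquad Y^TZZ^TY\succeq(\sqrt{p-r}-h)_+^2D\succeq(p-4h\sqrt p)D .
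\]
Call this event $E_0$.

Since $h\le3\sqrt{r\log p}$ and $\delta\le1/3$, we have $Nh\le\lambda_1\sqrt r\le\gamma\eps\mu$. It follows that $h\sqrt p\le\gamma\eps\mu$ and $h/\sqrt n\le\gamma\eps\sqrt{\beta_r^2+1}\le2\eps\beta_r^2$. For small $\eps$, every eigenvalue $y$ of $D$ therefore satisfies
\[
y\ge n(1-4\eps\beta_r^2+a_0^2\beta_r^2)\ge y_0:=n(1+a_0^2\beta_r^2/2).
\]
Here $cn(\beta_r^2+1)\le y_0\le n(\beta_r^2+1)$, so $\mu\le C(y_0+p)$ and $\eta y_0\le1$. By \eqref{eq:R},
\[
R^2\succeq\omega D(D+pI),\qquad\text{where }\omega=1-C\gamma\eps\ge\tfrac12 .
\]
This gives $R^2\succeq\frac12(n+p)D$. Because $\eta p\le1$, both $y/(1+\eta y)$ and $(y+p)/(1+\eta y)$ are nondecreasing in $y$. Comparing each eigenvalue with $y_0$ gives $R^2\succeq c\mu^2\Gamma^2$, and also $R^2\succeq\nu\Gamma$ with
\[
\nu=\omega y_0\,\frac{y_0+p}{1+\eta y_0}\in[c\mu^2,\mu^2].
\]
Comparing $y_0$ with $n$ gives $q\nu\ge\omega y_0(n+p)\ge(1-C\gamma\eps)(1+a_0^2\gamma/2)\mu_0^2$. For small $\eps$, this implies $\mu_0\le(1-c\gamma)\sqrt{q\nu}$. \qed

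\subsection{Proof of Lemma~\ref{lem:noise}}

\textbf{A fixed vector.} Fix a unit vector $u\perp V$ and $t\ge0$, and put $h=\sqrt r+t$. Let $z=Xu\sim N_n(0,I)$ and $Z'=Z(I-uu^T)$. Then $Y$, $z$ and $Z'$ are independent.

The sum $Z^Tz=\|z\|^2u+Z'^Tz$ is orthogonal. Hence $\chi=\|Z^Tz\|/\|z\|$ is distributed as the norm of a standard Gaussian vector of dimension $n+p-r-1$. Let $P'$ be the projector onto the row space of $PZ'Z'^T$. Both $P$ and $P'$ have rank at most $r$ and are independent of $z$. By Proposition~\ref{prop}(a) with $l=1$, outside an event of probability $8e^{-t^2/2}$,
\[
\big|\|z\|-\sqrt n\big|\le h,\qquad |\chi-\sqrt{n+p}|\le3h,\qquad \|Pz\|\le2h,\qquad \|P'z\|\le2h .
\]
Suppose also that $E_0$ holds, so that $\|z\|,\|Z'\|\le\|Z\|\le2\sqrt{n+p}$. From $Gu=VY^TPz+Z^Tz$ we get
\[
\big|\|Gu\|-\mu_0\big|\le\|Y\|\|Pz\|+\|z\|\,|\chi-\sqrt{n+p}|+\sqrt{n+p}\,\big|\|z\|-\sqrt n\big|\le CNh .
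\]
By \eqref{eq:R} and $ZZ^T=zz^T+Z'Z'^T$,
\[
U^TGu=R^{-1}DY^TPz+R^{-1}Y^T\big(\|z\|^2Pz+PZ'Z'^TP'z\big).
\]
We have $\|R^{-1}D\|\le1$ by \eqref{eq:R}, and $\|R^{-1}Y^T\|^2\le2/(n+p)$ by Lemma~\ref{lem:signal}. Thus $\|U^TGu\|\le CNh$. In summary, all four pairs satisfy
\begin{equation}\label{eq:point}
\big|\|Lu\|-m\big|\le CN(\sqrt r+t)
\end{equation}
on $E_0$, outside an event of probability $8e^{-t^2/2}$.

\textbf{All vectors.} For each $k\ge1$ and each set $J$ of $k$ coordinates, take the net of Proposition~\ref{prop}(b) in the subspace $Q\R^J$. Apply \eqref{eq:point} to its points with $t=4\sqrt{k\log p}$. The total failure probability is at most $8\sum_{k\ge1}(9p)^kp^{-8k}\le C/p$, and we let $E$ be the rest of $E_0$. Put $g_k=CN(\sqrt r+4\sqrt{k\log p})$ and $H=Q(L^TL-m^2I)Q$. On $E$,
\[
|x^THy|\le2g_k(2m+g_k)\|x\|\|y\|
\]
whenever $x$ and $y$ are supported in a common set of at most $k$ coordinates.

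Given a unit vector $u\perp V$, let $k=\lceil\|u\|_1^2\rceil\le2\|u\|_1^2$. Split $u=u_1+u_2+\cdots$ into blocks of $k$ coordinates, taken in order of decreasing magnitude. Then $\|u_{i+1}\|\le\|u_i\|_1/\sqrt k$, so $\sum_i\|u_i\|\le2$. With $g=g_{2k}$, it follows that
\[
\big|\|Lu\|^2-m^2\big|=|u^THu|\le8g(2m+g).
\]
If $d=|\|Lu\|-m|$, the left side is at least $d\max(d,m)$, which forces $d\le24g$. Finally, $g\le CN\sqrt{\log p}\,\Omega(u)$ and $N\sqrt{\log p}=2\delta\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Let $A_1=U^TA$, $\theta=\|Q_UA\|_F$ and $W=QB$. The principal angles between $A$ and $U$ satisfy $\cos^2\theta_j\ge e^{-K}$ and $\sin^2\theta_j\le-\log\cos^2\theta_j\le\tan^2\theta_j$. Therefore
\begin{equation}\label{eq:equiv}
\sigma_r(A_1)^2\ge e^{-K},\qquad \theta^2\le\psi(A)\le e^K\theta^2 .
\end{equation}

\textbf{The component orthogonal to $V$.} Let $b+\eta Gb+\tau\xi=Ga$ be one column of \eqref{eq:kkt}. Pairing it with $b$ gives $\|b\|^2+\eta\|Xb\|^2\le\|X\|\|Xb\|$. Hence $\eta\|Xb\|\le\|X\|$ and $\eta\|b\|^2\le\|X\|^2$. As $\eta n\le1$ and $\|X\|\le\|Y\|+\|Z\|\le4N$, both $\eta\|Xb\|$ and $\eta\sqrt n\|b\|$ are at most $4N$.

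Now pair the same column with $u=Qb$:
\[
\|u\|^2+\eta\langle Xu,Xb\rangle+\tau\langle u,\xi\rangle=\langle Gu,a\rangle .
\]
Since $u$ and $b$ agree outside $\calS$,
\[
\langle u,\xi\rangle\ge\|u\|_1-2\sum_{i\in\calS}|u_i|\ge\Omega(u)-3\sqrt s\|u\| .
\]
By Lemma~\ref{lem:noise},
\[
\langle Gu,a\rangle\le\|U^TGu\|+\|Gu\|\|Q_Ua\|\le\mu_0\|u\|\|Q_Ua\|+C\delta\tau\,\Omega(u).
\]
The same lemma gives $\|PXu\|\le g$ and $\|(I-P)Xu\|\ge\sqrt n\|u\|-2g$, where $g=C\delta\tau\,\Omega(u)/N$. Because $(I-P)Xb=(I-P)Xu$,
\begin{align*}
\eta\langle Xu,Xb\rangle&=\eta\|(I-P)Xu\|^2+\eta\langle PXu,Xb\rangle\\
&\ge\eta n\|u\|^2-g\big(4\eta\sqrt n\|b\|+\eta\|Xb\|\big)\ge\eta n\|u\|^2-C\delta\tau\,\Omega(u).
\end{align*}
For small $\delta$, these three bounds yield $q\|u\|^2+\frac\tau2\Omega(u)\le\|u\|(\mu_0\|Q_Ua\|+3\tau\sqrt s)$. Define
\[
w=\sqrt{q/\nu}\,\|W\|_F,\qquad \ell=\frac{\tau\,\Omega(W)}{\nu},\qquad \rho=\frac{\mu_0\theta+3\tau\sqrt{sr}}{\sqrt{q\nu}} .
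\]
Summing over columns and using Cauchy--Schwarz gives $w^2+\ell/2\le w\rho\le(w^2+\rho^2)/2$. By Lemma~\ref{lem:signal}, $\rho\le(1-c\gamma)\theta+C\gamma\eps$. Convexity of the square then gives
\begin{equation}\label{eq:key}
w^2+\ell\le\rho^2\le(1-c\gamma)\theta^2+C\gamma\eps^2 .
\end{equation}
In particular $w,\ell\le C$. Since $Q_UGV=0$, \eqref{eq:noise} also gives
\begin{equation}\label{eq:upper}
\|Q_UGB\|_F\le\|GW\|_F\le\nu(w+C\delta\ell).
\end{equation}

\textbf{The component along $V$.} Multiplying \eqref{eq:kkt} by $V^T$ gives
\[
V^TB=\Gamma^{-1}R(A_1-F),\qquad F=R^{-1}\big(\tau V^T\Xi+\eta Y^TPXW\big).
\]
Only the rows of $\Xi$ in $\calS$ enter $V^T\Xi$, so $\|V^T\Xi\|\le\sqrt{sr}$. Lemma~\ref{lem:signal}, \eqref{eq:noise} and $\eta\nu\le\mu$ then give $\|F\|\le C(\gamma\eps+\delta\ell)$. Next,
\[
U^TGB=RV^TB+U^TGW=R\Gamma^{-1}R(A_1-F)+U^TGW .
\]
Lemma~\ref{lem:signal} says that $R\Gamma^{-1}R\succeq\nu I$ and $\sigma_r(\Gamma^{-1}R)\ge c\mu$, and \eqref{eq:noise} says that $\|U^TGW\|\le C\nu\delta\ell$. Using $\|x\|\le e^{K/2}\|A_1x\|$ from \eqref{eq:equiv}, we obtain for all $x\in\R^r$
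\begin{equation}\label{eq:lower}
\|U^TGBx\|\ge\nu(1-\zeta)\|A_1x\|,\qquad \|V^TBx\|\ge c\mu\|x\|,
\end{equation}
where $\zeta=C(\gamma\eps+\delta\ell)\le1/2$ for small $\delta$ and $\eps$. The first inequality implies $\sigma_r(GB)\ge c\mu^2$. Bounding sines by tangents, the second inequality and \eqref{eq:key} give
\[
\|\Pi_B-\Pi_V\|_F^2\le2\|W(V^TB)^{-1}\|_F^2\le Cw^2\le C\big(\psi(A)+\eps^2\big).
\]

\textbf{The contraction.} By \eqref{eq:lower}, Lemma~\ref{lem:det} below applies to $M=GB/(\nu(1-\zeta))$. Using \eqref{eq:upper}, $(1-\zeta)^{-2}\le1+6\zeta$ and $w,\ell\le C$, we get for small $\delta$
\[
\psi(GB)-\psi(A)+\theta^2\le\frac{(w+C\delta\ell)^2}{(1-\zeta)^2}\le(1+C\gamma\eps)w^2+C\delta\ell\le(1+C\gamma\eps)(w^2+\ell).
\]
For small $\eps$, \eqref{eq:key} now yields $\psi(GB)\le\psi(A)-c\gamma\theta^2+C\gamma\eps^2$. Since $\theta^2\ge e^{-K}\psi(A)$, the lemma follows. \qed

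\subsection{Auxiliary lemma}

\begin{lemma}[Determinant inequality]\label{lem:det}
Let $A^TA=I$, with $U^TA$ invertible. If $M\in\R^{p\times r}$ satisfies $\|U^TMx\|\ge\|U^TAx\|$ for all $x$, then
\[
\psi(M)-\psi(A)\le\|Q_UM\|_F^2-\|Q_UA\|_F^2 .
\]
\end{lemma}

\begin{proof}
Write $A_1=U^TA$, $M_1=U^TM$ and $M_2=Q_UM$, so that $M_1^TM_1\succeq A_1^TA_1$ and $\psi(A)=-\log\det(A_1^TA_1)$. By Sylvester's determinant identity and the inequality $\log\det H\le\tr(H-I)$ for positive definite $H$,
\begin{align*}
\psi(M)&=\log\det\big(I+M_2(M_1^TM_1)^{-1}M_2^T\big)\le\log\det\big(I+M_2(A_1^TA_1)^{-1}M_2^T\big)\\
&=\psi(A)+\log\det\big(A_1^TA_1+M_2^TM_2\big)\le\psi(A)+\|A_1\|_F^2-r+\|M_2\|_F^2 .
\end{align*}
Finally, $r-\|A_1\|_F^2=\|Q_UA\|_F^2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the error bound of \citet{ZYX} for SPCA and ITPS from a single contraction inequality, valid for every iterate on one event. The $\ell_1$ term that the penalty supplies in \eqref{eq:key} pays for any noise variables the algorithm selects, so there is no need to exclude them. The distribution of the data enters only through Lemmas~\ref{lem:signal} and~\ref{lem:noise}.

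\end{document}
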